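# A sharp regularity threshold for the convergence of nonlinear PINNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed neural networks (PINNs) trained with a ridge penalty and a Sobolev penalty converge for linear PDE systems whose unique solution lies in the space $H^s$ of the penalty. We determine how far this guarantee extends to polynomial systems. For order $K$ and algebraic degree $q$ in dimension $d$, it holds if and only if $s\geqslant K+\frac d2(1-\frac1q)$. Below this threshold, we construct an elliptic system with constant coefficients whose unique solution belongs to $H^s$, although every smooth function close to it has a large risk. Exactly trained PINNs then remain at a fixed distance from the solution. In hybrid modeling, no smooth estimator is both statistically and physically consistent for this system, and we compute the exact exponent of the trade-off.

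**Keywords:** physics-informed neural networks, nonlinear PDEs, Sobolev regularization, Lavrentiev phenomenon

## 1 Introduction

**Physics-informed neural networks.** A PINN is a neural network fitted by penalizing the squared residual of a PDE, together with boundary conditions and, possibly, observations (Raissi et al., 2019). Doumèche, Biau and Boyer (2025) analyze this estimator in two steps, which form Chapter 2 of Doumèche (2025). First, for any polynomial PDE system, a ridge penalty makes the risk converge to its infimum over smooth functions. Second, for linear systems of order $K$ on a domain of $\mathbb R^d$, an additional $H^s$ penalty with

$$s\geqslant \max(\lfloor d/2\rfloor,K)+1 \tag{1}$$

makes the network itself converge. The conclusion of the thesis lists the nonlinear version of the second step first among its open questions, and attributes the difficulty to the lack of weak continuity of the risk.

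**Related work.** Error bounds exist for particular nonlinear equations, such as Navier–Stokes (Biswas et al., 2020; De Ryck et al., 2022) and the $p$-Laplace equation (Choi et al., 2026). Minimax rates under imperfect PDE priors are studied by Doumèche (2026). Known failures of PINNs involve finitely many collocation points (Langer, 2026), parameters escaping to infinity at fixed width (Fernández, 2026), or a badly chosen minimizing sequence (Park et al., 2024). The failure described here affects every minimizing sequence, with unlimited width and collocation points.

It is an instance of the phenomenon of Lavrentiev (1927), in which smooth functions do not reach the minimum of a functional. Its consequences for numerical methods are classical (Ball and Knowles, 1987). The example of Manià (1934) is in fact the squared residual of a polynomial ODE, but its minimizer is not even in $H^1$. Other examples use singular elastic energies (Foss et al., 2003) or nonsmooth coefficients (Esposito et al., 2004).

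Our construction is closest to Šverák and Yan (2002). Building on Nečas (1977), they use a quadratic null Lagrangian to show that certain homogeneous matrix-valued maps are singular minimizers. We borrow this device. Tensors of high order allow us to cover the whole range of homogeneities that we need, and a rigidity argument turns the singularity into a Lavrentiev gap.

**Contributions.** For systems of algebraic degree $q$, set

$$s^\star=K+\frac d2\Big(1-\frac1q\Big).$$

When $s\geqslant s^\star$, we extend the linear convergence theorems to all polynomial systems, in both the PDE solver and the hybrid modeling settings. This part is short, because lower semicontinuity replaces weak continuity. Our main result is the converse: both theorems fail for every $(d,K,q,s)$ satisfying (1) and $s<s^\star$. To our knowledge, no counterexample was known under (1).

**Overview.** Section 2 defines the estimator. Section 3 treats the case $s\geqslant s^\star$, and Section 4 the case $s<s^\star$. The proofs are in the appendices.

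## 2 The PINN framework

**Notation.** The integers $d,K,q,s\geqslant1$ satisfy (1), and $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain. Functions take values in a Euclidean space with norm $|\cdot|$, and $\nabla^j u$ is the tensor of derivatives of order $j$. Since $s>d/2$, elements of $H^s=H^s(\Omega)$ are continuous on $\bar\Omega$. Positive constants $c,C$ may change from line to line.

**Definition 2.1 (Type of a system).** A system $\mathscr F=(\mathscr F_1,\dots,\mathscr F_M)$ has type $(K,q)$ if each $\mathscr F_i(u,x)$ is a polynomial of total degree at most $q$ in $u(x),\dots,\nabla^Ku(x)$, with coefficients in $C^\infty(\bar\Omega)$.

**Regularized PINNs.** Let $h$ be a Lipschitz function on a closed set $E\subseteq\partial\Omega$ carrying a probability measure $\mu_E$, and let $\lambda_e>0$. The physics inconsistency and the regularized risk are

$$\mathrm{PI}(u)=\lambda_e\int_E|u-h|^2d\mu_E+\frac1{|\Omega|}\int_\Omega|\mathscr F(u,x)|^2dx\in[0,\infty],$$

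$$\mathscr R^{(\mathrm{reg})}_n(u)=\frac{\lambda_d}n\sum_{i=1}^n|u(X_i)-Y_i|^2+\mathrm{PI}(u)+\lambda_t\|u\|^2_{H^s}.$$

A *solution* is a function with $\mathrm{PI}(u)=0$. In the PDE solver case, $\lambda_d=0$. In hybrid modeling, the $(X_i,Y_i)$ are i.i.d., with $X_i\sim\mu_X$, $Y_i=u^\star(X_i)+\varepsilon_i$, $\mathbb E(\varepsilon_i\mid X_i)=0$, and $\mathbb E(|\varepsilon_i|^2\mid X_i)\leqslant\sigma^2$.

The empirical risk replaces the integrals by averages over $n_e$ boundary points and $n_r$ collocation points, and adds a ridge penalty on the weights. Its coefficient is $\min(n_e,n_r)^{-\kappa_0}$, with the exponent $\kappa_0>0$ of Doumèche (2025, Theorem 2.4.6), the Sobolev terms being counted as additional operators.

We write $\hat u$ for the $p$th term of an arbitrary measurable minimizing sequence of the empirical risk, over tanh networks of width $D$ with a fixed number $H\geqslant2$ of hidden layers. We abbreviate

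$$\overline{\mathrm{Lim}}=\limsup_{D\to\infty}\ \limsup_{n_e,n_r\to\infty}\ \limsup_{p\to\infty},$$

and define $\underline{\mathrm{Lim}}$ likewise with lower limits. The only fact about neural networks that we use is the following.

**Theorem 2.2 (Risk-consistency; Doumèche, 2025, Theorem 2.4.7).** *For any polynomial system, almost surely,*

$$\overline{\mathrm{Lim}}\ \mathscr R^{(\mathrm{reg})}_n(\hat u)=\inf_{u\in C^\infty(\bar\Omega)}\mathscr R^{(\mathrm{reg})}_n(u).$$

## 3 Strong convergence of PINNs for nonlinear PDE systems

In this section, $\mathscr F$ has type $(K,q)$ and

$$u^\star\in H^s\cap W^{K,2q}(\Omega). \tag{2}$$

If $s\geqslant s^\star$, the Sobolev embedding theorem shows that (2) holds for every $u^\star\in H^s$.

### The PDE solver case

**Theorem 3.1 (Strong convergence of polynomial PDE solvers).** *Assume (2), that $\lambda_d=0$, and that $u^\star$ is the only solution in $H^s$. For every $\eta>0$ and every sufficiently small $\lambda_t>0$, almost surely,*

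$$\overline{\mathrm{Lim}}\ \|\hat u-u^\star\|_{H^s}\leqslant\eta .$$

### The hybrid modeling case

We keep the hyperparameters of the linear theory:

$$\lambda_e=1,\qquad \lambda_t=1/\log n,\qquad \lambda_d=n^{1/2}/\log n. \tag{3}$$

**Theorem 3.2 (Statistical and physics consistency).** *Under (2) and (3), for $n\geqslant3$,*

$$\mathbb E\,\overline{\mathrm{Lim}}\int_\Omega|\hat u-u^\star|^2d\mu_X\leqslant \frac{C\log n}{n^{1/2}},\qquad \mathbb E\,\overline{\mathrm{Lim}}\ \mathrm{PI}(\hat u)\leqslant \mathrm{PI}(u^\star)+\frac C{\log n}.$$

For $q=1$, one has $s^\star=K$, and these statements correspond to Theorems 2.5.8 and 2.5.13 of the thesis. The time-dependent Navier–Stokes system has $d=4$ and type $(2,2)$. It is therefore covered at the smallest order $s=3$ allowed by (1).

## 4 Regularized PINNs can miss the solution

Condition (2) makes each monomial of $\mathscr F(u^\star,\cdot)$ square integrable. One might hope to dispense with it, since these monomials cancel when $u^\star$ is a solution. The next theorem shows that smooth functions cannot always reproduce the cancellation.

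Assume that $s<s^\star$. By (1), this forces $q\geqslant2$ and $d\geqslant3$. Choose an irrational number $\beta$ such that

$$\frac d{2q}<\beta<\frac d2+K-s,\qquad\text{and let}\qquad \rho=\frac{2q\beta-d}{2K+d-2\beta}>0 .$$

If $K\leqslant2$, let $\Omega$ be the unit ball. If $K\geqslant3$, let $\Omega$ be the unit ball with $K$ small disjoint caps sliced off, so that $B(0,1/2)\subset\Omega$. Let $\mu_E$ be the normalized surface measure on $E=\partial\Omega$.

**Theorem 4.1 (Accuracy forces a large risk).** *There exist an integer $k$ and a homogeneous polynomial map $F$ of degree $q$ such that, with*

$$\mathscr F(u,x)=F(\nabla^Ku(x)),\qquad u^\star(x)=|x|^{K-\beta}\Big(\frac x{|x|}\Big)^{\otimes k},\qquad h=u^\star|_{\partial\Omega},$$

*the following statements hold, with constants independent of $\lambda_e$.*

*(i) The function $u^\star$ belongs to $H^s$ and is the only solution in $H^s$.*

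*(ii) The system is stable: if $u-u^\star\in H^K_0(\Omega)$, then*

$$\|\nabla^K(u-u^\star)\|_{L^2}\leqslant C\,\|\mathrm{dist}(\nabla^Ku,F^{-1}(0))\|_{L^2}.$$

*(iii) Every $u\in C^K(\bar\Omega)$ satisfies*

$$\|u-u^\star\|^2_{L^2}\geqslant c\,(1+\mathrm{PI}(u))^{-1/\rho}.$$

*(iv) The exponent is exact. For every $\epsilon\in(0,1]$, some $w_\epsilon\in C^\infty(\bar\Omega)$, equal to $u^\star$ near $\partial\Omega$, satisfies*

$$\|w_\epsilon\|_{H^s}\leqslant C,\qquad\|w_\epsilon-u^\star\|_{L^2}^2\leqslant C\epsilon,\qquad \mathrm{PI}(w_\epsilon)\leqslant C\epsilon^{-\rho}.$$

Thus $\mathrm{PI}(u^\star)=0$, whereas $\mathrm{PI}$ tends to infinity along every smooth sequence converging to $u^\star$. Changing the optimizer, the depth, or the smooth activation function does not affect this conclusion.

**Corollary 4.2 (Failure of the PDE solver).** *For this system, there is $c>0$ such that, for $\lambda_d=0$, all $\lambda_e>0$, and all $\lambda_t\in[0,1]$, almost surely,*

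$$\underline{\mathrm{Lim}}\ \|\hat u-u^\star\|_{L^2}\geqslant c .$$

**Corollary 4.3 (Failure of hybrid modeling).** *For this system, let $\mu_X$ be uniform on $\Omega$. Any estimator $\tilde u_n$ with values in $C^K(\bar\Omega)$ satisfies*

$$\mathbb E\|\tilde u_n-u^\star\|^2_{L^2}\geqslant c\,\big(1+\mathbb E\,\mathrm{PI}(\tilde u_n)\big)^{-1/\rho}.$$

*Moreover, the regularized PINN with hyperparameters (3) satisfies, for $n\geqslant3$,*

$$\mathbb E\,\underline{\mathrm{Lim}}\ \|\hat u-u^\star\|^2_{L^2}\geqslant c\Big(\frac{\log n}{n^{1/2}}\Big)^{1/(1+\rho)}.$$

The first inequality rules out simultaneous statistical and physics consistency, although the model is exact. The second shows that the rate of the linear theory is also lost. For fixed $\beta$, its exponent tends to zero as $q\to\infty$.

**Corollary 4.4 (Sharp threshold).** *Under (1), each of Theorems 3.1 and 3.2 holds for all problems of type $(K,q)$ in dimension $d$, with (2) weakened to $u^\star\in H^s$, if and only if $s\geqslant s^\star$.*

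For second-order systems, the smallest order allowed by (1) is $s=3$ when $d\leqslant5$. The threshold then reads as follows.

| Dimension $d$ | 1, 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Degrees for which convergence always holds | all $q$ | $q\leqslant3$ | $q\leqslant2$ | $q=1$ |

**Example 4.5 (A counterexample in dimension three).** For $d=3$, $K=1$, $q=4$, and $s=2$, the construction works with $k=2$ and $\beta=\sqrt2-1$. The solution is the Hölder continuous field $u^\star(x)=x\otimes x/|x|^{\sqrt2}$ on the unit ball, with boundary condition $h(x)=x\otimes x$.

## 5 Conclusion

The convergence theory of Sobolev-regularized PINNs extends to polynomial systems exactly when $s\geqslant K+\frac d2(1-\frac1q)$. Below this threshold, the obstacle is that the infimum over smooth functions in Theorem 2.2 can exceed the infimum over $H^s$.

Our counterexamples are vector-valued and overdetermined, as the framework allows. Their solutions are singular, which is unavoidable by Theorem 3.1. We do not know whether the threshold can be lowered for scalar unknowns or for determined systems.

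## A Proofs of Section 3

Let $w\in H^s\cap W^{K,2q}$. The extension operator of Stein (1970, Chapter VI, Theorem 5) is bounded on both spaces. Mollification therefore gives smooth functions $w_j$ converging to $w$ in both norms, and hence uniformly. By Hölder's inequality, $\mathscr F(w_j,\cdot)\to\mathscr F(w,\cdot)$ in $L^2$. Theorem 2.2 yields, almost surely,

$$\overline{\mathrm{Lim}}\ \mathscr R^{(\mathrm{reg})}_n(\hat u)\leqslant\mathscr R^{(\mathrm{reg})}_n(w). \tag{4}$$

### Proof of Theorem 3.1

Suppose that $\mathrm{PI}(u_j)\to0$ and $\limsup_j\|u_j\|_{H^s}\leqslant\|u^\star\|_{H^s}$. By (1) and the Rellich–Kondrachov theorem, every subsequence has a further subsequence that converges weakly in $H^s$ and uniformly on $\bar\Omega$, and whose derivatives of order at most $K$ converge almost everywhere. By Fatou's lemma, the limit is a solution, so it equals $u^\star$. Weak convergence and the bound on the norms give $u_j\to u^\star$ in $H^s$.

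Hence there is $\delta>0$ such that $\mathrm{PI}(u)\leqslant\delta$ and $\|u\|_{H^s}^2\leqslant\|u^\star\|^2_{H^s}+\delta$ imply $\|u-u^\star\|_{H^s}\leqslant\eta$. Inequality (4) with $w=u^\star$ gives

$$\overline{\mathrm{Lim}}\ \mathrm{PI}(\hat u)\leqslant\lambda_t\|u^\star\|_{H^s}^2,\qquad\overline{\mathrm{Lim}}\ \|\hat u\|^2_{H^s}\leqslant\|u^\star\|^2_{H^s}.$$

It suffices to take $\lambda_t\|u^\star\|^2_{H^s}<\delta$. ∎

### Proof of Theorem 3.2

Write $\|e\|_n^2=n^{-1}\sum_i|e(X_i)|^2$, and set

$$\xi_n=\sup_{\|e\|_{H^s}\leqslant1}\Big|\frac1n\sum_i\langle e(X_i),\varepsilon_i\rangle\Big|,\qquad \zeta_n=\sup_{\|e\|_{H^s}\leqslant1}\Big|\|e\|_n^2-\|e\|^2_{L^2(\mu_X)}\Big|.$$

Point evaluations are uniformly bounded on $H^s$. Given $X_{1:n}$, the variable $\xi_n$ is thus the norm of an average of independent centered vectors in a Hilbert space, so that $\mathbb E(\xi_n^2\mid X_{1:n})\leqslant C/n$. Similarly, $\zeta_n$ is at most the Hilbert–Schmidt norm of an average of bounded i.i.d. centered operators, so that $\mathbb E\zeta_n\leqslant Cn^{-1/2}$.

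Expand the squares in (4) and use

$$2\lambda_d\xi_n\|\hat u-w\|_{H^s}\leqslant\frac{\lambda_t}2\big(\|\hat u\|^2_{H^s}+\|w\|^2_{H^s}\big)+\frac{4\lambda_d^2\xi_n^2}{\lambda_t}.$$

This gives

$$\overline{\mathrm{Lim}}\Big(\lambda_d\|\hat u-u^\star\|_n^2+\mathrm{PI}(\hat u)+\frac{\lambda_t}2\|\hat u\|^2_{H^s}\Big)\leqslant \Delta_n(w), \tag{5}$$

where

$$\Delta_n(w)=\lambda_d\|w-u^\star\|_n^2+\mathrm{PI}(w)+\frac{3\lambda_t}2\|w\|^2_{H^s}+\frac{4\lambda_d^2\xi_n^2}{\lambda_t}.$$

Inequality (5) does not use (2).

Under (2), we may take $w=u^\star$. Then (3) gives $\mathbb E(\Delta_n(u^\star)\mid X_{1:n})\leqslant\mathrm{PI}(u^\star)+C/\log n$, which proves the second claim. The first follows by taking expectations in

$$\overline{\mathrm{Lim}}\ \|\hat u-u^\star\|^2_{L^2(\mu_X)}\leqslant\frac{\Delta_n(u^\star)}{\lambda_d}+\zeta_n\Big(\frac{4\Delta_n(u^\star)}{\lambda_t}+2\|u^\star\|^2_{H^s}\Big),$$

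since $\zeta_n$ depends only on $X_{1:n}$. ∎

## B Construction of the system and useful lemmas

We use the notation of Section 4 and write $B=B(0,1)$. By (1), one has $0<\beta<d/2-1$ and $\gamma:=K-\beta>0$. Fix an even integer $\ell\geqslant2K$, equal to $2$ or at least $12$, such that

$$2\beta^2<(\ell-1)(d+1)(d-2-2\beta). \tag{6}$$

Any large even $\ell$ will do, and $\ell=2$ works in Example 4.5. Set $k=\ell+1-K>K$ and

$$\Phi_j(x)=|x|^{\ell+1-j-\beta}(x/|x|)^{\otimes j}\in S^j,\qquad k\leqslant j\leqslant\ell+1,$$

where $S^j$ is the space of symmetric tensors of order $j$. Thus $u^\star=\Phi_k$. We also write $v^\star=\Phi_\ell$ and

$$\mathcal C=\{\nabla^Ku^\star(x):x\neq0\}\cup\{0\}.$$

A function $u\in H^K_{\mathrm{loc}}$ is called *exact* if $\nabla^Ku\in\mathcal C$ almost everywhere.

**Lemma B.1 (The polynomial system).**

*(a) The cone $\mathcal C$ is the zero set of a homogeneous polynomial map $F$ of degree $q$.*

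*(b) There is an operator $L$, with constant coefficients and homogeneous of order $K-1$, such that $Lu^\star=v^\star$. The linear map $\Pi$ defined by $\nabla Lu=\Pi\nabla^Ku$ is injective on the span of $\mathcal C$.*

*(c) The function $\nabla^Ku^\star$ is odd, and there is a linear map $\Theta$ such that $\Theta\nabla^Ku^\star(x)=|x|^{-\beta-1}x$.*

*Proof.* Let $a=\ell+1-j-\beta$. The components of $\Phi_j$ span the functions $P|x|^{a-j}$, where $P$ is a homogeneous polynomial of degree $j$. For $R$ homogeneous of degree $j-1$, one has

$$\partial_i(P|x|^{a-j})=\big(|x|^2\partial_iP+(a-j)x_iP\big)|x|^{a-j-2},$$

$$\sum_i\partial_i(x_iR|x|^{a-j})=(d+a-1)R|x|^{a-j}.$$

Since $a$ is irrational, the components of $\nabla\Phi_j$ and of $\Phi_{j+1}$ span the same space.

By induction, $L$ exists, and $\nabla^Ku^\star=\Lambda\Phi_{\ell+1}$ for a linear map $\Lambda$. Moreover, $\Phi_{\ell+1}$ is a linear function of $\nabla v^\star=\Pi\Lambda\Phi_{\ell+1}$. Since the values of $\Phi_{\ell+1}$ span $S^{\ell+1}$, the map $\Pi\Lambda$ is injective. This proves (b). Statement (c) follows by contracting $\ell/2$ pairs of indices in $\Phi_{\ell+1}$.

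Finally, $\mathcal C=\Lambda\{z^{\otimes(\ell+1)}:z\in\mathbb R^d\}$. Since $\ell+1$ is odd, these tensor powers are exactly the symmetric tensors that have rank at most one when viewed as $d\times d^\ell$ matrices. They are therefore characterized by the vanishing of $2\times2$ minors. As $\Lambda$ is injective, $\mathcal C$ is the zero set of finitely many linear and quadratic forms. Multiplying each form by all monomials of degree $q-1$ or $q-2$, respectively, gives $F$. ∎

By homogeneity and compactness of the unit sphere, for every $\tau>0$,

$$\mathrm{dist}(T,\mathcal C)\leqslant\tau|T|+C_\tau|F(T)|^{1/q}\qquad\text{for all }T. \tag{7}$$

**Lemma B.2 (Ellipticity).** *There is a quadratic form $N$ such that $\int N(\nabla w)=0$ for every compactly supported $w\in H^1(\mathbb R^d,S^\ell)$, and*

$$N(\Pi(T-T'))\geqslant c|T-T'|^2\qquad\text{for all }T,T'\in\mathcal C.$$

*Proof.* **Step 1: The form.** Let $J_{ij}$ be the infinitesimal action on $S^\ell$ of the rotation generator $y\mapsto y_je_i-y_ie_j$. It is skew-symmetric, and $J_{ji}=-J_{ij}$. Hence

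$$N(A,A')=\sum_{i,j}\langle Ae_i,J_{ij}A'e_j\rangle$$

is a symmetric bilinear form. Write $N(A)=N(A,A)$. Since $\sum_{i,j} J_{ij}\partial_i\partial_j=0$, integration by parts and density give $\int N(\nabla w)=0$.

**Step 2: Its values on the cone.** Let $\kappa=\ell-1+\beta$ and $f(x,y)=(x\cdot y)^{\ell-1}(|x||y|)^{-\kappa}$. This function is homogeneous of degree $-\beta$ in each variable. Differentiating $\langle v^\star(x),v^\star(y)\rangle=(x\cdot y)^\ell(|x||y|)^{-\kappa}$ along rotations of $y$ gives

$$\langle v^\star(x),J_{ij}v^\star(y)\rangle=\ell\,(x_iy_j-x_jy_i)f.$$

Applying $\partial_{x_i}\partial_{y_j}$ and summing, we obtain

$$\ell^{-1}N(\nabla v^\star(x),\nabla v^\star(y))=(d-\beta)(d-\beta-1)f-y\cdot\nabla_x(x\cdot\nabla_yf).$$

For unit vectors with $x\cdot y=t$,

$$y\cdot\nabla_x(x\cdot\nabla_yf)=(\ell-1)(\ell-2)t^{\ell-3}-\big[(\ell-1)(\kappa-2)+\kappa\ell\big]t^{\ell-1}+\kappa^2t^{\ell+1}.$$

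Therefore $N(\nabla v^\star(x),\nabla v^\star(y))=\ell g(t)$, where

$$g(t)=t^{\ell-1}\big[g_1+g_2(1-t^2)\big]-(\ell-1)(\ell-2)\,t^{\ell-3}(1-t^2)^2,$$

with $g_1=(d-1)(d-2\beta)>4$ and $g_2=(\ell-1)(1+2\beta)+\beta^2$.

**Step 3: A bound on $g$.** Condition (6) says exactly that $\theta=2g_2/((\ell-1)g_1)<1$. For $t\in[0,1]$ and $z=(\ell-1)(1-t^2)/2$,

$$g(t)/g_1\leqslant e^{-z}(1+\theta z)\leqslant e^{-(1-\theta)z}.$$

The subtracted term in $g$ vanishes if $\ell=2$. If $\ell\geqslant12$, it is at most $16e^{-2}(\ell-1)(\ell-2)/(\ell-3)^2\leqslant3$ on $[0,1]$. Since $g$ is odd, it follows that $g/g_1\leqslant3/4$ on $[-1,0]$. Hence

$$1-g(t)/g_1\geqslant c(1-t)\qquad\text{on }[-1,1].$$

**Step 4: Conclusion.** Write $T=a\nabla^Ku^\star(x)$ and $T'=b\nabla^Ku^\star(y)$, with $a,b\geqslant0$ and $|x|=|y|=1$. Then

$$N(\Pi(T-T'))=\ell g_1\big[(a-b)^2+2ab(1-g(t)/g_1)\big]\geqslant c|ax-by|^2.$$

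The map $ax\mapsto a\nabla^Ku^\star(x)$ is Lipschitz, being homogeneous of degree one and smooth on the sphere. This proves the lemma. ∎

**Lemma B.3 (Caccioppoli inequality).** *For $u,u'\in H^K_{\mathrm{loc}}$ and any smooth cutoff $\chi$, with $L^2$ norms,*

$$\|\chi\nabla^K(u-u')\|\leqslant C\Big(\big\||\nabla\chi|\,\nabla^{K-1}(u-u')\big\|+\|\chi\,\mathrm{dist}(\nabla^Ku,\mathcal C)\|+\|\chi\,\mathrm{dist}(\nabla^Ku',\mathcal C)\|\Big).$$

*Proof.* Apply Lemma B.2 to nearest points of $\mathcal C$ and use Young's inequality. For arbitrary $T,T'$, this gives

$$c|T-T'|^2\leqslant N(\Pi(T-T'))+C\,\mathrm{dist}(T,\mathcal C)^2+C\,\mathrm{dist}(T',\mathcal C)^2. \tag{8}$$

With $w=L(u-u')$, the identity $\int N(\nabla(\chi w))=0$ yields

$$\int\chi^2N(\nabla w)\leqslant C\|\chi\nabla w\|\,\big\||\nabla\chi|w\big\|+C\big\||\nabla\chi|w\big\|^2.$$

Integrate (8) against $\chi^2$ and use Young's inequality again. ∎

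**Lemma B.4 (Compactness).** *Let $u_j\in H^K_{\mathrm{loc}}(B)$ be bounded in $L^2(B)$, with $F(\nabla^Ku_j)\to0$ in $L^2(B)$. Then a subsequence converges in $H^K_{\mathrm{loc}}(B)$ to an exact function.*

*Proof.* Fix a cutoff $0\leqslant\chi\leqslant1$ in $B$, and let $m_i=\|\chi^i\nabla^iu_j\|_{L^2(B)}$. Lemma B.3 with $u'=0$ and cutoff $\chi^K$, combined with (7) for small $\tau$, gives $m_K\leqslant Cm_{K-1}+C$.

Integration by parts gives $m_i^2\leqslant Cm_{i-1}(m_i+m_{i+1})$ for $1\leqslant i<K$. By induction, $m_{K-1}\leqslant\tau m_K+C_\tau m_0$ for every $\tau>0$. The sequence is therefore bounded in $H^K_{\mathrm{loc}}$.

Inequality (7) now shows that $\mathrm{dist}(\nabla^Ku_j,\mathcal C)\to0$ in $L^2_{\mathrm{loc}}$. A subsequence converges in $H^{K-1}_{\mathrm{loc}}$ by the Rellich–Kondrachov theorem. It is Cauchy in $H^K_{\mathrm{loc}}$ by Lemma B.3, and its limit is exact. ∎

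**Lemma B.5 (Rigidity).** *Let $u$ be exact on a bounded convex open set. Then either $\nabla^Ku=0$, or $\nabla^Ku(x)=\nabla^Ku^\star(ax+b)$ for some $(a,b)\in(\mathbb R\times\mathbb R^d)\setminus\{0\}$. Consequently, either $u$ is a polynomial of degree at most $K$, or*

$$u=\alpha\,u^\star(\cdot-y)+\pi,\qquad \alpha=\mathrm{sgn}(a)|a|^{-\beta},\quad y=-b/a,$$

*where $\pi$ is a polynomial of degree less than $K$.*

*Proof.* **Step 1: Regularity.** We use difference quotients, as Šverák (1993) does for elliptic differential inclusions. Apply Lemma B.3 to $u$ and $u(\cdot+te_i)-t\pi$, with $\deg\pi<K$, divide by $t$, and let $t\to0$. This shows that $u\in H^{K+1}_{\mathrm{loc}}$ and that

$$\|\chi\nabla^{K+1}u\|\leqslant C\big\||\nabla\chi|(\nabla^Ku-T_0)\big\|$$

for every constant tensor $T_0$ that is symmetric in the derivative indices.

By the Sobolev–Poincaré inequality, the $L^2$ mean of $|\nabla^{K+1}u|$ on any small ball is at most a constant times its $L^{2d/(d+2)}$ mean on the doubled ball. Gehring's lemma (Giaquinta, 1983, Chapter V, Proposition 1.1) states that such a reverse Hölder inequality implies $\nabla^{K+1}u\in L^{2+\tau}_{\mathrm{loc}}$ for some $\tau>0$.

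**Step 2: A pointwise identity.** Let $z=\Theta\nabla^Ku\in W^{1,2+\tau}_{\mathrm{loc}}$. Where $z=0$, one has $\nabla^Ku=0$. Elsewhere, set $V=|z|^{-1-1/\beta}z$. Then $\nabla^Ku=\nabla^Ku^\star(V)$, and thus $\nabla Lu=\nabla v^\star(V)$. We differentiate along almost every coordinate line and use the symmetry of second derivatives. Almost everywhere on $\{z\neq0\}$,

$$\nabla^2v^\star(V)(\partial_iV,e_j)=\nabla^2v^\star(V)(\partial_jV,e_i). \tag{9}$$

Identify $v^\star(x)$ with the polynomial $\xi\mapsto(x\cdot\xi)^\ell|x|^{-\kappa}$. At $x=e_1$, for $i,j\geqslant2$,

$$\partial_1^2v^\star=-\beta(1-\beta)\xi_1^\ell,\qquad\partial_1\partial_jv^\star=-\beta\ell\,\xi_1^{\ell-1}\xi_j,$$

$$\partial_i\partial_jv^\star=\ell(\ell-1)\xi_1^{\ell-2}\xi_i\xi_j-\kappa\delta_{ij}\xi_1^\ell.$$

These $d(d+1)/2$ polynomials are linearly independent. By rotation and scaling, $\nabla^2v^\star(V)$ is injective on $S^2$ for every $V\neq0$. So (9) implies

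$$(\partial_iV\cdot\xi)\,\xi_j=(\partial_jV\cdot\xi)\,\xi_i\qquad\text{for all }\xi,i,j.$$

Hence $\partial_iV=a\,e_i$ for all $i$, for one scalar function $a$.

**Step 3: Slicing.** Fix $i\neq j$. On almost every two-dimensional slice parallel to $e_i$ and $e_j$, the function $z$ belongs to $W^{1,2+\tau}_{\mathrm{loc}}$ and is therefore continuous. Let $O$ be a connected component of $\{z\neq0\}$ in such a slice. In the sense of distributions on $O$,

$$\partial_ja=\partial_i\partial_jV_i=0,\qquad\partial_ia=\partial_j\partial_iV_j=0.$$

Thus $a$ and $V-ax$ are constant on $O$. In particular, $|z|=|V|^{-\beta}$ is bounded below on $O$, so $O$ is relatively closed. By convexity, it is the whole slice.

Consider the map equal to $(1,a,V-ax)$ on $\{z\neq0\}$ and to $0$ elsewhere. It is almost everywhere constant on almost every coordinate line, and hence almost everywhere constant. This proves the first assertion. The second follows because $\nabla^Ku^\star$ is odd and homogeneous of degree $-\beta$. ∎

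**Lemma B.6 (Persistence of the singularity).** *There exist $\eta,\delta>0$ such that no $u\in C^K(\bar B)$ satisfies*

$$\|u-u^\star\|_{L^2(B)}\leqslant\eta\qquad\text{and}\qquad\|F(\nabla^Ku)\|_{L^2(B)}\leqslant\delta. \tag{10}$$

*Proof.* Let $\alpha_0=2^{d/(2q)-\beta}$. Our choice of $\beta$ ensures that $\alpha_0<1$.

**Step 1: Choice of $\eta$.** Suppose that exact functions $u_j$ tend to $u^\star$ in $L^2(B)$. By Lemma B.4, along a subsequence, $\nabla^Ku_j\to\nabla^Ku^\star$ almost everywhere. Applying $\Theta$ shows that the parameters of Lemma B.5 satisfy $a_jx+b_j\to x$ almost everywhere. Thus $a_j\to1$ and $b_j\to0$.

We can therefore fix $\eta>0$ such that every exact function within distance $\eta$ of $u^\star$ in $L^2(B)$ has the form

$$\alpha\,u^\star(\cdot-y)+\pi,\qquad\alpha\geqslant\alpha_0,\quad|y|\leqslant1/4,\quad\deg\pi<K. \tag{11}$$

**Step 2: Choice of $\delta$.** We claim that, for some $\delta>0$, every $u\in C^K(\bar B)$ satisfying (10) admits parameters as in (11) for which

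$$\tilde u(x)=\alpha^{-1}2^\gamma(u-\pi)(y+x/2)$$

satisfies $\|\tilde u-u^\star\|_{L^2(B)}\leqslant\eta$.

Otherwise, take counterexamples $u_j$ with $\delta_j\to0$. By Lemma B.4, a subsequence converges in $L^2(B(0,3/4))$ to an exact function on $B$. This limit is within distance $\eta$ of $u^\star$, so it has the form (11). With its parameters, $\tilde u_j\to u^\star$ in $L^2(B)$, which is a contradiction.

**Step 3: Iteration.** One has $\nabla^K\tilde u(x)=\alpha^{-1}2^{-\beta}\nabla^Ku(y+x/2)$ and $\alpha^{-1}2^{-\beta}\leqslant2^{-d/(2q)}$. Since $F$ is homogeneous of degree $q$, a change of variables gives

$$\|F(\nabla^K\tilde u)\|_{L^2(B)}\leqslant\|F(\nabla^Ku)\|_{L^2(B)},\qquad\|\nabla^K\tilde u\|_\infty\leqslant2^{-d/(2q)}\|\nabla^Ku\|_\infty.$$

So $\tilde u\in C^K(\bar B)$ again satisfies (10). Iterating produces functions that satisfy (10) and whose derivatives of order $K$ tend uniformly to zero. By Lemma B.4, some polynomial of degree less than $K$ lies within distance $\eta$ of $u^\star$. It is exact but not of the form (11), which contradicts Step 1. ∎

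## C Proofs of Section 4

### Proof of Theorem 4.1

Take $k$ and $F$ from Appendix B.

**(i)** One has $|\nabla^ju^\star|\leqslant C|x|^{\gamma-j}$ and $\gamma-s>-d/2$, so $u^\star\in H^s$. It is a solution by construction, and $h$ is Lipschitz.

Let $u\in H^s$ be a solution. By Lemma B.5, $u=\alpha u^\star(\cdot-y)+\pi$, where $\deg\pi\leqslant K$, and $\deg\pi<K$ if $\alpha\neq0$. On the spherical part of $\partial\Omega$, one has $u^\star=x^{\otimes k}$, and therefore

$$\alpha^2(1+|y|^2-2x\cdot y)^\gamma=|x^{\otimes k}-\pi(x)|^2.$$

Suppose that $\alpha\neq0$ and $y\neq0$. Restriction to a suitable arc of a great circle gives $\alpha^2P^\gamma=Q$, where $P,Q$ are trigonometric polynomials and $P$ has degree one. Then $\gamma P'/P=Q'/Q$ as meromorphic functions. Comparing residues at a complex zero of $P$ contradicts the irrationality of $\gamma$.

We may thus take $y=0$. By analyticity, $(1-\alpha)x^{\otimes k}=\pi$ on the entire sphere. The components of $x^{\otimes k}$ generate spherical harmonics of degree $k>K$, so $\alpha=1$. Hence $\pi$ has degree less than $K$ and vanishes on $\partial\Omega$. If $K\leqslant2$, it is affine and vanishes on a sphere. If $K\geqslant3$, it vanishes on $K$ distinct hyperplanes. In both cases, $\pi=0$.

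**(ii)** Integrate (8) with $T=\nabla^Ku$ and $T'=\nabla^Ku^\star$. The term involving $N$ vanishes because $L(u-u^\star)\in H^1_0(\Omega)$.

**(iii)** For $0<r\leqslant1/4$, let $u_r(x)=r^{-\gamma}u(rx)$. By homogeneity,

$$\|u_r-u^\star\|^2_{L^2(B)}\leqslant r^{-2\gamma-d}\|u-u^\star\|^2_{L^2(\Omega)},\qquad\|F(\nabla^Ku_r)\|^2_{L^2(B)}\leqslant r^{2q\beta-d}\,|\Omega|\,\mathrm{PI}(u).$$

Choose $r=c_1(1+\mathrm{PI}(u))^{-1/(2q\beta-d)}$, where $c_1\leqslant1/4$ satisfies $c_1^{2q\beta-d}|\Omega|\leqslant\delta^2$. The second inequality in (10) then holds for $u_r$, so the first fails by Lemma B.6. Therefore

$$\|u-u^\star\|^2_{L^2(\Omega)}\geqslant\eta^2r^{2\gamma+d}=c\,(1+\mathrm{PI}(u))^{-1/\rho}.$$

**(iv)** Let $\chi\in C_c^\infty(B(0,1/4))$ equal $1$ near the origin. Set $r=\epsilon^{1/(2\gamma+d)}$ and $w_\epsilon=(1-\chi(\cdot/r))u^\star$. The difference $w_\epsilon-u^\star$ and the residual $F(\nabla^Kw_\epsilon)$ are supported in $B(0,r/4)$. Scaling gives, for $0\leqslant j\leqslant s$,

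$$\|\nabla^j(w_\epsilon-u^\star)\|^2_{L^2}\leqslant Cr^{2(\gamma-j)+d},\qquad\mathrm{PI}(w_\epsilon)\leqslant Cr^{d-2q\beta}.$$

Since $2(\gamma-s)+d>0$, the three bounds follow. ∎

### Proof of Corollary 4.2

Apply (4) with $w=w_1$, the function of (iv) for $\epsilon=1$. Since $w_1=h$ on $\partial\Omega$, we obtain $\overline{\mathrm{Lim}}\ \mathrm{PI}(\hat u)\leqslant C$, uniformly in $\lambda_e>0$ and $\lambda_t\in[0,1]$. Tanh networks are smooth, so (iii) applies. ∎

### Proof of Corollary 4.3

The first claim follows from (iii) and Jensen's inequality. For the second, apply (5) with $w=w_\epsilon$ and $\epsilon=\lambda_d^{-1/(1+\rho)}\leqslant1$. By (iv) and (3),

$$\mathbb E\,\Delta_n(w_\epsilon)\leqslant C(\lambda_d\epsilon+\epsilon^{-\rho}+1)\leqslant C\epsilon^{-\rho}.$$

By (iii) and (5), almost surely,

$$\underline{\mathrm{Lim}}\ \|\hat u-u^\star\|^2_{L^2}\geqslant c\,(1+\Delta_n(w_\epsilon))^{-1/\rho}.$$

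By Jensen's inequality, the expectation of the right-hand side is at least $c\epsilon$. ∎

### Proof of Corollary 4.4

If $s\geqslant s^\star$, then $H^s\subset W^{K,2q}$ and Section 3 applies. If $s<s^\star$, Corollaries 4.2 and 4.3 contradict the conclusions of Theorems 3.1 and 3.2, respectively. ∎
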